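# Quantum Identification of Random Boolean Oracles: the Leading Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the oracle identification problem (OIP), a black box holds one row of a known Boolean matrix with $M$ rows and $N$ columns, and we must name that row using quantum queries. Let the entries be independent, each equal to 1 with probability $p=K/N\le 1/2$, where $K\gg\log N$. For $M=N$ and $K=N^\alpha$, $0<\alpha<1$, Ambainis et al. showed that the complexity is $\Theta(\sqrt{N/K})$. We ask how many random oracles a given number of queries can tell apart, and answer with the leading constant in two ranges.

(i) Suppose that $M=2^{Nh(\lambda)}$ is superpolynomial, where $h$ is the binary entropy and $\lambda\le(1-c)p$ for a constant $c>0$. The success probability on a random row jumps from $o(1)$ to $1-o(1)$ at
$$N\Big(\sqrt{p(1-p)}-\sqrt{p(1-p)-\lambda(1-\lambda)}\Big)$$
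queries.

(ii) Suppose that $K\ll N/\log N$ and $N^{k-1}\log N\ll pM\ll N^k$ for a fixed integer $k$. We determine the limiting success probability for every number of queries, as the value of a control problem on $k+1$ levels. In particular, $(\pi/4+o(1))\sqrt{N/K}$ queries, the cost of one Grover search, are necessary and sufficient for vanishing error whenever $N\le M\ll N^2/K$.

## 1 Introduction

An *oracle* is a string $x\in\{0,1\}^N$ whose bits can be queried in superposition. An instance of the *oracle identification problem* [1] is a list $S$ of $M$ oracles, written as the rows of a matrix. The algorithm knows $S$ and must decide which row is in the black box. The Grover search and the Bernstein–Vazirani problem are both of this form.

Ambainis, Iwama, Kawachi, Masuda, Putra and Yamashita [1] studied the worst case and also one average case. Their matrix $AV(K)$ is square, and each entry is 1 with probability $p=K/N$. For $K=N^\alpha$ they proved that its complexity is $\Theta(\sqrt{N/K})$. Their algorithm repeats the Grover search, and each 1 that it finds reduces the candidates by a factor $p$. It therefore needs about $1/(1-\alpha)$ searches.

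Is this the best use of a search? More generally, how many random rows of density $p$ can $T$ queries distinguish? One may view $S$ as a random code and the question as asking for the capacity of $T$ queries. Unlike the receiver of a channel, however, the algorithm can use the codebook to decide what it receives.

**Our Contribution.** We write $f\ll g$ for $f=o(g)$, and assume throughout that $p\le1/2$ and $K=pN\gg\log N$. All results hold with high probability over $S$.

(i) Let $M=2^{Nh(\lambda)}$ with $\lambda N\to\infty$ and $\lambda\le(1-c)p$. Identifying a uniformly random row has a sharp threshold at
$$T^*=N\Big(\sqrt{p(1-p)}-\sqrt{p(1-p)-\lambda(1-\lambda)}\Big)\tag{1}$$
queries (Theorem 3). For $p=1/2$ this equals $\lambda N$. For $\lambda\ll p\ll1$ it is $(1+o(1))\lambda N/(2\sqrt p)$.

(ii) For polynomial $M$ and $K\ll N/\log N$, the complexity depends on $M$ in steps, governed by the column weight $pM$. If $N^{k-1}\log N\ll pM\ll N^k$, the best success probability with $T$ queries is $P_k(2T\sqrt p)+o(1)$, where $P_k$ is defined in Section 2. This holds both for a random row and for the worst row (Theorem 2). Vanishing error costs asymptotically $\frac\pi4\sqrt{N/K}$ queries for $k=1$, and $\frac{\sqrt3\pi}{4}\sqrt{N/K}$ for $k=2$. Thus $AV(N^\alpha)$ costs a single Grover search for every $0<\alpha<1$, and so does a matrix with almost $N^{2-\alpha}$ rows.

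(iii) Both lower bounds come from one theorem, which transfers bounds for a freshly sampled oracle to a random matrix known to the algorithm (Theorem 1).

**Related Results.** The worst-case complexity in terms of $N$ and $M$ was determined up to a constant factor by Kothari [12], following [1, 2]. For the identity matrix, the optimal success probability is due to Zalka [16].

For random matrices, the later work that we know of concerns $p=1/2$. Montanaro [14] showed that one query succeeds with probability about $0.72$ or more when $M=N$. Ambainis et al. [3] gave an upper bound which is $O(\lambda N)$ in our notation. The counting bound of Farhi et al. [9] gives a lower bound of about $\lambda N$ for every matrix, and this is the lower half of (i) when $p=1/2$. The lower bound of [1] gives $\Omega(1/\sqrt p)$, however large $M$ is. Our threshold has the order of the *product* of these two bounds.

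Several of our tools are borrowed. Following the weight of an algorithm on a sequence of levels goes back to Ambainis [4], and to the recording method of Zhandry [17] as developed for biased bits by Hamoudi and Magniez [10]. Those arguments use a highly symmetric or a product distribution, whereas our input is uniform on a sparse known set. Lemma 2 uses the state-conversion framework of Lee et al. [13] with the catalyst argument of Belovs and Yolcu [5]. Section 5 uses the truncation idea of van Dam [8] and the decoder of Hausladen et al. [11].

## 2 Formalization

A query to $x$ is the unitary $O_x|i,b\rangle=(-1)^{bx_i}|i,b\rangle$. An algorithm alternates queries with arbitrary unitaries and ends with a projective measurement. Everything except the queries may depend on $S$.

The rows $x^1,\dots,x^M$ of $S$ are independent *random strings*, by which we mean strings of independent bits with mean $p$. Put
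$$\theta=\arcsin\sqrt p,\qquad \sigma=\sqrt{p(1-p)}.$$
Let $s(S,T)$ be the best probability with which an algorithm making at most $T$ queries outputs $r$ on oracle $x^r$, for uniformly random $r$. Let $s_{\min}(S,T)\le s(S,T)$ be the best probability that one such algorithm can guarantee for every $r$.

Parameters depend on $N$ unless they are called fixed. A statement containing $o(1)$ holds *with high probability* if the error term tends to 0 in probability over $S$. In proving such a statement we may pass to subsequences.

We use one fact about the binary entropy. For every $\gamma\in(0,1)$ there is $\gamma'>0$ such that
$$h((1-\gamma)z)\le(1-\gamma')h(z)\qquad(0<z\le1/2).\tag{2}$$
Indeed, the ratio of the two entropies is continuous, is below 1, and tends to $1-\gamma$ as $z\to0$.

A typical random string has probability $2^{-(1+o(1))Nh(p)}$. By (2), only $o(M)$ rows are repeated in the range of result (i). In the range of (ii) none are. So it does not matter whether the algorithm outputs the index or the string.

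**The Ladder.** Let $\mathcal H_k$ be the set of real antisymmetric tridiagonal matrices, indexed by $0,\dots,k$, with operator norm at most 1. A *control* is a piecewise constant map $H:[0,\tau]\to\mathcal H_k$. It moves a unit vector by $\dot a=Ha$, starting from $a(0)=e_0$. Define
$$P_k(\tau)=\sup_H\,a_k(\tau)^2 .$$
The function $\sqrt{P_k}$ is nondecreasing and 1-Lipschitz. Successive quarter turns show that $P_k(k\pi/2)=1$, and clearly
$$P_1(\tau)=\sin^2\min\{\tau,\pi/2\}.$$

For $k=2$ the constraint is $H_{10}^2+H_{21}^2\le1$. Under this constraint, the least time needed to move $e_0$ to $\pm e_2$ with measurable controls is $\sqrt3\pi/2$ [6]. The endpoints of measurable controls form a compact set in which the endpoints of our controls are dense. Hence $P_2(\tau)=1$ exactly when $\tau\ge\sqrt3\pi/2$. We use this only to evaluate the constant for $k=2$.

We need two known results. The first is the matrix Chernoff bound.

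**Proposition 1** ([15]). *Let $X_1,\dots,X_M$ be independent positive semidefinite $d\times d$ matrices with $\|X_r\|\le R$ and $\sum_r\mathbb EX_r\preceq I$. For $0<\delta\le1$,*
$$\Pr\Big[\big\|\textstyle\sum_rX_r\big\|>1+\delta\Big]\le d\,e^{-\delta^2/(3R)}.$$

**Proposition 2** ([11]). *Let $x\mapsto\psi_x$ assign a unit vector to each string, independently of $S$, and let $\rho=\mathbb E\,\psi_x\psi_x^*$ for a random string $x$. Suppose that for some $M'\gg M$, the eigenvalues of $\rho$ that are at most $1/M'$ sum to $1-o(1)$. Then with high probability some measurement recovers a uniformly random $r$ from $\psi_{x^r}$ with probability $1-o(1)$.*

*Proof.* Let $\Pi$ project onto those eigenspaces, and let $G$ be the Gram matrix of the vectors $\Pi\psi_{x^r}$. Their square-root measurement succeeds on row $r$ with probability at least $(\sqrt G)_{rr}^2$. Since $\sqrt z\ge(3z-z^2)/2$ for $z\ge 0$, and $G_{rr}\le1$,
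$$(\sqrt G)_{rr}\ge G_{rr}-\tfrac12\sum_{r'\ne r}|G_{rr'}|^2 .$$
The expectation of the right side is at least $\operatorname{tr}\Pi\rho-\frac M2\operatorname{tr}(\Pi\rho)^2=1-o(1)$. ∎

## 3 A General Lower Bound

We expand the state of the algorithm in functions that are orthonormal for a random string, but we compute the coefficients by averaging over the rows of $S$. A query acts on these empirical coefficients exactly as it acts on the true ones. Parseval's identity is lost, but an approximate Bessel inequality is enough to replace it.

**Tilted Basis.** For an angle $\phi\in(0,\pi/4]$, define two functions of a bit by
$$\xi_0(0)=\frac{\cos\phi}{\sqrt{1-p}},\quad \xi_0(1)=\frac{\sin\phi}{\sqrt p},\qquad \xi_1(0)=\frac{-\sin\phi}{\sqrt{1-p}},\quad \xi_1(1)=\frac{\cos\phi}{\sqrt p}.$$
They are orthonormal for a bit of mean $p$, and their means are $\cos(\theta-\phi)$ and $\sin(\theta-\phi)$. Hence the functions
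$$\chi_A(x)=\prod_{l\in A}\xi_1(x_l)\prod_{l\notin A}\xi_0(x_l),$$
indexed by sets $A$ of columns, are orthonormal for a random string. For $i\notin A$, direct substitution gives
$$\begin{aligned}(-1)^{x_i}\chi_A&=\cos2\phi\;\chi_A-\sin2\phi\;\chi_{A\cup\{i\}},\\ -(-1)^{x_i}\chi_{A\cup\{i\}}&=\sin2\phi\;\chi_A+\cos2\phi\;\chi_{A\cup\{i\}}.\end{aligned}\tag{3}$$
For an integer $k\ge1$, put
$$\mathcal A_i=\{A:|A\setminus\{i\}|<k\},\qquad \ell_i(x)=\sum_{A\in\mathcal A_i}\chi_A(x)^2,\qquad D=\sum_{j<k}\binom Nj.$$
Then $\mathbb E\,\ell_i=|\mathcal A_i|\le2D$.

**Moves.** Take a real unit vector whose coordinates are assigned levels in $\{0,\dots,k\}$, and let $m_j$ be the squared norm of level $j$. Choose disjoint pairs of coordinates, each pair on two adjacent levels, and rotate every pair through the angle $2\phi$. Let $m'_j$ be the new squared norms. We then say that $m\to m'$ is a *$\phi$-move*.

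**Theorem 1.** *Suppose that a random string satisfies $\max_i\ell_i(x)\le L$ with probability $1-o(1)$, and that $M\gg L\log(ND)$. Then with high probability, every $T$-query algorithm for $S$ yields a sequence of $\phi$-moves $m(0)\to\dots\to m(T)$ such that:*

1. *$m(0)$ is within total variation distance $o(1)$ of the law of $\min\{k,Z\}$, where $Z\sim\mathrm{Bin}(N,\sin^2(\theta-\phi))$;*
2. *the success probability on a uniformly random row is at most $m_k(T)+o(1)$.*

*The error terms depend neither on $T$ nor on the algorithm.*

*Proof.* Let $\tilde\chi_A(x)$ equal $\chi_A(x)$ if $\max_i\ell_i(x)\le L$, and 0 otherwise. Let $E_i$ be the matrix with entries $\tilde\chi_A(x^r)/\sqrt M$, with rows indexed by $r$ and columns by $A\in\mathcal A_i$.

The matrix $E_i^{\mathsf T}E_i$ is a sum of $M$ independent positive semidefinite matrices of norm at most $L/M$, and its expectation is at most $I$. Choose $\delta\to0$ with $\delta^2M/L\gg\log(ND)$. By Proposition 1 and a union bound, with high probability
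$$\|E_i\|^2\le1+\delta\quad\text{for all }i.\tag{4}$$

At a given moment, let $\psi(r)$ be the state of the algorithm on oracle $x^r$. Define
$$\hat\psi_A=\frac1M\sum_r\tilde\chi_A(x^r)\psi(r),\qquad m_j=\frac1{1+\delta}\sum_{|A|=j}\|\hat\psi_A\|^2\quad(j<k),\qquad m_k=1-\sum_{j<k}m_j .$$
The unitaries between queries do not change $m$.

*A query is a move.* Let $Q_i$ project onto the query register being $|i,1\rangle$, and let $Q_*$ project onto $b=0$. By (4),
$$\sum_{A\in\mathcal A_i}\|Q_i\hat\psi_A\|^2\le\frac{1+\delta}M\sum_r\|Q_i\psi(r)\|^2 .$$
The same inequality holds for $Q_*$, with the sum on the left over $|A|<k$.

List the real and imaginary parts of all coordinates of the vectors $Q_i\hat\psi_A$ (for all $i$ and $A\in\mathcal A_i$) and $Q_*\hat\psi_A$ (for $|A|<k$). Give each the level $|A|$, and divide by $\sqrt{1+\delta}$. This vector has norm at most 1. Complete it to a unit vector with one extra coordinate on level $k$. The squared norms of its levels are then exactly $m_0,\dots,m_k$.

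The family $\mathcal A_i$ splits into pairs $(A,A\cup\{i\})$. By (3), the query rotates each pair $(Q_i\hat\psi_A,Q_i\hat\psi_{A\cup\{i\}})$ through $2\phi$ and then negates its second member. The negation does not affect norms, and the other coordinates stay fixed. So $m$ undergoes a $\phi$-move.

*The start.* Initially $\psi(r)$ does not depend on $r$. Hence $\|\hat\psi_A\|$ is the absolute value of the empirical mean of $\tilde\chi_A$. Consider the vector of these means over $|A|<k$. Its expected squared distance from $(\mathbb E\tilde\chi_A)_A$ is at most $L/M=o(1)$. By Bessel's inequality, the squared distance from $(\mathbb E\tilde\chi_A)_A$ to $(\mathbb E\chi_A)_A$ is at most $\Pr[\max_i\ell_i>L]=o(1)$. Finally, $\sum_{|A|=j}(\mathbb E\chi_A)^2=\Pr[Z=j]$. This proves statement 1.

*The end.* Let $E$ consist of the columns of $E_i$ with $|A|<k$; these do not depend on $i$. Put $\Gamma=EE^{\mathsf T}/(1+\delta)$, so that $0\preceq\Gamma\preceq I$ and $\Gamma_{rr}\le L/M$. For the final states, let $\Omega=M^{-1/2}\sum_r|r\rangle\psi(r)$, with $\Gamma$ acting on the first register. Then
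$$\|(I-\Gamma)\Omega\|^2\le\langle\Omega,(I-\Gamma)\Omega\rangle=m_k(T).$$
The success probability is $\|\Pi\Omega\|^2$, where $\Pi=\sum_r|r\rangle\langle r|\otimes\Pi_r$ and the $\Pi_r$ are the output projectors. Since these are mutually orthogonal,
$$\|\Pi\Gamma\|^2=\Big\|\sum_r\Gamma|r\rangle\langle r|\Gamma\otimes\Pi_r\Big\|\le\max_r(\Gamma^2)_{rr}\le L/M .$$
Therefore $\|\Pi\Omega\|\le\sqrt{m_k(T)}+\sqrt{L/M}$, which proves statement 2. ∎

## 4 Tight Bounds for Small $M$

Our algorithm has two phases. The first ignores $S$ and prepares one state in a space of dimension $\Theta(N^k)$. The second uses $S$, takes $o(1/\sqrt p)$ queries, and copes with almost $1/p$ times as many rows as that dimension. We describe both before stating the theorem.

**Ladder Search.** Take $k$ disjoint blocks of $n$ columns, with an $n$-dimensional register for each block. Let $u$ be the uniform superposition. Let $v_l$ be the normalized projection of the $l$-th block of $x$ onto $u^\perp$, and put $v_l=0$ if that block is constant. If a fraction $\sin^2\theta_l\in(0,1)$ of the block is 1, a Grover iteration rotates the plane of $u$ and $v_l$ through $2\theta_l$, from $u$ towards $v_l$ [7]. Put
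$$\Psi_j(x)=v_1\otimes\dots\otimes v_j\otimes u^{\otimes(k-j)}.$$
For a random string the $v_l$ are independent. By permutation symmetry, $\mathbb E\,v_lv_l^{\mathsf T}$ is a multiple of the projector onto $u^\perp$. Hence
$$\mathbb E\,\Psi_k\Psi_k^{\mathsf T}\preceq(n-1)^{-k}I.\tag{5}$$

**Lemma 1.** *Fix $k$ and a control with endpoint $a(\tau)$, and let $p,\eta\to0$. There is a unitary algorithm with at most $\tau/(2\theta)$ queries with the following property. If every block of $x$ has $(1\pm\eta)pn$ ones, its output is within $O(\sqrt{\theta+\eta})$ of $\sum_ja_j(\tau)\Psi_j(x)\otimes|0\rangle$.*

*Proof.* Let $H\in\mathcal H_k$, and let $\tilde H$ be the symmetric tridiagonal matrix with zero diagonal and the same subdiagonal as $H$. Conjugation by $\mathrm{diag}(\mathrm i^j)$ turns $H$ into $\mathrm i\tilde H$. Thus $I+\tilde H$ is positive semidefinite, tridiagonal, and has unit diagonal. The rows of a bidiagonal Cholesky factor give real unit vectors
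$$w_j=\mu_j|j\rangle+\nu_j|j+1\rangle\quad(0\le j\le k),\qquad \nu_{j-1}\mu_j=H_{j,j-1}.$$
Consider the following round, which uses one query.

*Step 1.* Controlled on the number $j$ of registers orthogonal to $u$, change a fresh ancilla from $|0\rangle$ to $w_j$.

*Step 2.* If the ancilla holds $l\in\{1,\dots,k\}$, apply a Grover iteration to register $l$.

*Step 3.* Apply the inverse of Step 1.

The ancilla value $l$ occurs only with $\Psi_{l-1}$ and $\Psi_l$, and Step 2 rotates the plane of these two vectors through $2\theta_l$. So the component in which the ancilla returns to $|0\rangle$ stays in the span of the $\Psi_j$. It is transformed by a tridiagonal contraction with diagonal entries $1-O(\theta^2)$, whose entries in positions $(l,l-1)$ and $(l-1,l)$ are $\pm\nu_{l-1}\mu_l\sin2\theta_l$. This matrix is $e^{2\theta H}+O(\theta^2+\eta\theta)$.

Start from $\Psi_0$. For each piece of the control, of duration $t$, perform $\lfloor t/(2\theta)\rfloor$ rounds. The component with all ancillas zero ends within $O(\theta+\eta)$ of the required unit vector. The rest of the state therefore has norm $O(\sqrt{\theta+\eta})$. ∎

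**Finishing from One Copy.** We cannot afford to prepare $\Psi_k$ again or to reflect about it, so ordinary amplitude amplification does not apply. The next lemma needs only one copy. Write $d(x,y)$ for the Hamming distance.

**Lemma 2.** *Suppose that the rows of $S$ have weight at most $2K$ and pairwise distance at least $K/2$. Let $\psi_x$, $x\in S$, be unit vectors with real inner products $G_{xy}$. Let $\Lambda>0$ satisfy $\sum_{y\ne x}G_{xy}^2\le\Lambda$ for all $x$. Given one copy of $\psi_x$, we can identify every $x$ with $R$ queries and error probability at most $8\sqrt\Lambda/R$.*

*Proof.* Let $|x\rangle$, $x\in S$, be orthonormal vectors in a space that also contains the $\psi_x$. Define $\kappa>0$ by $2K\kappa^2=\sqrt\Lambda$. Put $z_x=\sum_i|i,1\rangle\otimes z_{x,i}$, where
$$z_{x,i}=\kappa|x\rangle\quad\text{if }x_i=1,\qquad z_{x,i}=\frac1{2\kappa}\sum_{y\in S:\,y_i=1}\frac{G_{xy}}{d(x,y)}|y\rangle\quad\text{if }x_i=0 .$$
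Then
$$\|z_x\|^2\le2K\kappa^2+\frac1{4\kappa^2}\sum_{y\ne x}\frac{G_{xy}^2}{d(x,y)}\le2\sqrt\Lambda .$$
Whenever $x_i\ne y_i$, we have $\langle z_{x,i},z_{y,i}\rangle=G_{xy}/(2d(x,y))$. It follows that
$$\langle z_x,z_y\rangle-\langle O_xz_x,O_yz_y\rangle=G_{xy}-\delta_{xy}.$$
So the families $\psi_x\oplus O_xz_x$ and $|x\rangle\oplus z_x$ have the same Gram matrix. Hence one unitary $U$ maps the first family to the second.

Attach to $\psi_x$ a uniform superposition over $R$ slots, and adjoin one extra direct summand for the $z_x$. For each slot in turn, query the extra summand and then apply $U$ to the direct sum of that slot and the extra summand.

If the extra summand initially held $z_x/\sqrt R$, each round would turn one slot from $\psi_x/\sqrt R$ into $|x\rangle/\sqrt R$ and restore the extra summand. In fact it initially holds 0. By unitarity, the final state is within $2\|z_x\|/\sqrt R$ of the state with $|x\rangle/\sqrt R$ in every slot. The error probability is at most the square of this distance. ∎

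**Theorem 2.** *Fix $k\ge1$. Suppose that $\log N\ll K\ll N/\log N$ and $N^{k-1}\log N\ll pM\ll N^k$. For every $T=T(N)$, with high probability both $s(S,T)$ and $s_{\min}(S,T)$ equal $P_k(2T\sqrt p)+o(1)$.*

*Proof.* We have $p\to0$, so $\theta\sim\sqrt p$. Since $P_k=1$ from $k\pi/2$ onwards, we may assume that $2T\sqrt p$ tends to a finite limit $\tau$.

*Upper bound.* There is nothing to prove if $\tau=0$. Otherwise take $k$ blocks of size $n=\lfloor N/k\rfloor$. Since $\log M=O(\log N)\ll K$, Chernoff and union bounds show that with high probability:

- every block of every row has $(1\pm o(1))pn$ ones;
- every row has weight at most $2K$;
- any two rows have distance at least $K/2$.

Let $G_{xy}=\langle\Psi_k(x),\Psi_k(y)\rangle$. Given one row $x$, the numbers $G_{xy}^2$ for the other rows are independent and lie in $[0,1]$. By (5), each has mean at most $(n-1)^{-k}$. Another Chernoff bound shows that with high probability Lemma 2 applies with
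$$\Lambda=O(M/N^k+\log N)\ll1/p .$$
Choose $R$ with $\sqrt\Lambda\ll R\ll1/\sqrt p$, and fix any control of duration $\tau'<\tau$. Run Lemma 1 and measure whether all $k$ registers are orthogonal to $u$. If they are, run Lemma 2. For large $N$ this takes at most $T$ queries, and it succeeds on every row with probability at least $a_k(\tau')^2-o(1)$. By continuity of $P_k$, we get $s_{\min}(S,T)\ge P_k(\tau)-o(1)$.

*Lower bound.* Apply Theorem 1 with $\phi=\theta$, so that $\xi_0=1$. For a string of weight at most $2K$,
$$\ell_i(x)\le\big(1+\xi_1(x_i)^2\big)\Big(1+\sum_l\xi_1(x_l)^2\Big)^{k-1}\le\frac{(4N)^{k-1}}p=:L .$$
The hypothesis $M\gg L\log(ND)$ follows from $pM\gg N^{k-1}\log N$. Here $Z=0$, so $m_0(0)=1-o(1)$.

Consider a $\theta$-move $m\to m'$, realized by unit vectors $y\to y'$. Then
$$y'-y=\tan\theta\cdot J(y+y'),$$
where $J$ is a quarter turn on each chosen pair and zero elsewhere. Put $a_j=\sqrt{m_j}$ and $a'_j=\sqrt{m'_j}$. Let $q_j$ be the level-$j$ part of $y+y'$ divided by $a_j+a_j'$, or 0 if $a_j+a_j'=0$. The $q_j$ are orthogonal and have norm at most 1. Therefore the matrix $H_{jl}=\langle q_j,Jq_l\rangle$ lies in $\mathcal H_k$.

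We have $\langle q_j,y'-y\rangle=a'_j-a_j$, and hence
$$a'-a=\tan\theta\cdot H(a+a').$$
This gives $a'=e^{2\theta H}a+O(\theta^2)$. After $T=O(1/\theta)$ moves, the vector $(\sqrt{m_j(T)})_j$ is therefore within $o(1)$ of the endpoint of a control of duration $2\theta T$. So $s(S,T)\le P_k(\tau)+o(1)$. ∎

For example, let $K=N^\alpha$ and $M=N^\beta$, where $0<\alpha<1\le\beta$ and $\alpha+\beta$ is not an integer. The theorem then applies with $k=\lfloor\alpha+\beta\rfloor$. The case $k=1$ includes the matrices $AV(K)$ of [1].

**Corollary 1.** *Let $\log N\ll K\ll N/\log N$ and $N\le M\ll N^2/K$. For fixed $0<\varepsilon<1$, with high probability the query complexity of $S$, with error at most $\varepsilon$ on every row, is*
$$\Big(\tfrac12\arccos\sqrt\varepsilon+o(1)\Big)\sqrt{N/K}.$$

## 5 Tight Bounds for Large $M$

When $M$ is superpolynomial, the success curve becomes a step. We first note that a long ladder can be climbed in time close to $k$, rather than $k\pi/2$.

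**Lemma 3.** *For every $\gamma>0$, $P_k((1+\gamma)k)\to1$ as $k\to\infty$.*

*Proof.* Fix a smooth nonzero function $f\ge0$ supported in $(0,1)$, and let $w=\lceil\sqrt k\rceil$. Put $b_j(t)=Cf((j-t)/w)$, where $C=\Theta(w^{-1/2})$ makes $b(0)$ a unit vector. Let $H\in\mathcal H_k$ have all subdiagonal entries equal to $1/2$. Taylor's theorem gives $\|\dot b-Hb\|=O(w^{-3})$ for $0\le t\le k-w$. Hence $e^{(k-w)H}b(0)$ is within $O(k/w^3)=o(1)$ of $b(k-w)$.

We can reach $b(0)$ from $e_0$ by $w$ rotations of adjacent coordinates, each taking time at most $\pi/2$. In the same way we can reach $e_k$ from $b(k-w)$. The total time is at most $k+\pi w$. ∎

**Theorem 3.** *Fix $c,\varepsilon\in(0,1)$, and let $p\le1/2$ and $K\gg\log N$. Suppose that $M=2^{Nh(\lambda)}$, where $\lambda N\to\infty$ and $\lambda\le(1-c)p$. Let $T^*$ be given by (1). Then with high probability*
$$s(S,(1-\varepsilon)T^*)=o(1)\qquad\text{and}\qquad s(S,(1+\varepsilon)T^*)=1-o(1).$$

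The condition $\lambda N\to\infty$ says exactly that $M$ is superpolynomial. We average over the rows because, near the upper end of this range, some atypical rows occur more than once.

*Proof.* Throughout, $\gamma>0$ is a constant that is small in terms of $c$ and $\varepsilon$. We have
$$T^*=\frac{N\lambda(1-\lambda)}{\sigma+\sqrt{\sigma^2-\lambda(1-\lambda)}},\qquad\text{so}\qquad\frac{\lambda N}{4\sqrt p}\le T^*\le\frac{2\lambda N}{\sqrt p}.\tag{6}$$

**Lower bound.** Choose $\phi\in(0,\pi/4]$ by
$$\cos2\phi=\frac{1-2p}{1-2\lambda}.$$
Then $\cos2\theta=(1-2\lambda)\cos2\phi$ and $(1-2\lambda)\sin2\phi=2\sqrt{\sigma^2-\lambda(1-\lambda)}$. Put $j_0=N\sin^2(\theta-\phi)$. Since $\sin2\theta=2\sigma$,
$$\begin{aligned}\Delta:=\lambda N-j_0&=\tfrac N2\big(\cos(2\theta-2\phi)-(1-2\lambda)\big)\\&=\tfrac N2\sin2\phi\,\big(2\sigma-(1-2\lambda)\sin2\phi\big)=T^*\sin2\phi .\end{aligned}$$
Also $\sin^2\phi=(p-\lambda)/(1-2\lambda)\ge cp$, so $\sin2\phi\ge\sqrt{2cp}$. By (6), $\Delta\ge\lambda N\sqrt{c/8}$.

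Apply Theorem 1 with $k=\lfloor(1-\gamma)\lambda N\rfloor$ and $L=N^2D$. Markov's inequality gives $\Pr[\max_i\ell_i>L]\le2/N$. By (2), $D\le2^{Nh((1-\gamma)\lambda)}\le M^{1-\gamma'}$. Since $M$ is superpolynomial, $M\gg L\log(ND)$, as required.

It remains to show that the weight climbs at most about $\sin2\phi$ levels per move. Let $F(z)=1/(1+e^{-\gamma z})$. Its derivative satisfies $F'(z_1)\le e^{\gamma|z_1-z_2|}F'(z_2)$ for all $z_1,z_2$. Put $v=e^{3\gamma}\sin2\phi\le2$ and
$$\Phi_t=\sum_jm_j(t)\,F(j-j_0-\gamma\lambda N-vt).$$

We claim that $\Phi_{t+1}\le\Phi_t$. Write $z_j=j-j_0-\gamma\lambda N-v(t+1)$ and $W=\sum_jm_j(t)F'(z_j)$. Shifting the argument of $F$ by $v$ lowers the sum by at least
$$ve^{-2\gamma}W=e^\gamma\sin2\phi\cdot W .$$
Now consider the move. Because $\sin^2(\omega+2\phi)-\sin^2\omega=\sin(2\omega+2\phi)\sin2\phi$, each pair transfers upwards at most a fraction $\sin2\phi$ of its squared norm. Moreover,
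$$F(z_{j+1})-F(z_j)\le e^\gamma\min\{F'(z_j),F'(z_{j+1})\}.$$
So the move raises the sum by at most $e^\gamma\sin2\phi\cdot W$. This proves the claim.

The variable $Z$ has mean $j_0$ and variance at most $\lambda N$, so $\Phi_0=o(1)$. If $T\le(1-\varepsilon)T^*$, then for small $\gamma$ and large $N$,
$$j_0+\gamma\lambda N+vT\le\lambda N+\gamma\lambda N-\varepsilon\Delta/2\le k .$$
Since $F(0)=1/2$, we get $m_k(T)\le2\Phi_T=o(1)$. Theorem 1 now gives $s(S,T)=o(1)$.

**Upper bound.** Passing to a subsequence, we may assume that one of the following two cases holds.

*Case 1: $\lambda N\gg\log(1/p)$.* We extract a little information about every bit. Put $\lambda'=\lambda/(1-\gamma)<p$, and define $\omega^*\in(0,\pi/2)$ by
$$\sigma^2\sin^2\omega^*=\lambda'(1-\lambda').$$
Then $T':=N\sigma(1-\cos\omega^*)$ is the value of (1) at $\lambda'$. By (6), $T'\le(1+O(\sqrt\gamma))T^*$. Choose $B$ with $\log(\lambda N/p)\ll B\ll\lambda N$, and define angles $\zeta_0\le\zeta_1=o(1)$ by
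$$\sin^2\zeta_0=\frac B{2N(1-p)},\qquad\sin^2\zeta_1=\frac B{2Np}.$$

Give every column $i$ a three-dimensional register with a distinguished basis vector $|*\rangle$. This register will always hold one of two known real unit vectors, according to the value of $x_i$. Let $\omega$ be the angle between these two vectors; initially $\omega=0$. An ideal round is as follows.

*Step 1.* Put $\zeta=\min\{\zeta_1,\zeta_0+\omega\}$. Rotate each register so that its amplitude on $|*\rangle$ is $\sin\zeta_0$ if $x_i=0$, and $\sin\zeta$ if $x_i=1$. A single rotation does both, because $\zeta-\zeta_0\le\omega\le\pi-\zeta-\zeta_0$.

*Step 2.* For every $i$, multiply the $|*\rangle$ component of register $i$ by $(-1)^{x_i}$.

A round lowers $\cos\omega$ by $2\sin\zeta_0\sin\zeta$. We stop when $\omega=\omega^*$, scaling down both amplitudes in the last round if necessary. This is possible because the attainable pairs of amplitudes form a linear image of the unit ball of $\mathbb R^3$.

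While $\zeta<\zeta_1$, each round raises $\omega$ by exactly $2\zeta_0$. There are $O(\zeta_1/\zeta_0)=O(1/\sqrt p)$ such rounds. Every later round except the last lowers $\cos\omega$ by $B/(N\sigma)$. The number of rounds is therefore
$$R\le T'/B+O(1/\sqrt p).$$

To implement Step 2, we query only the first $B'=\lceil(1+\gamma)B\rceil$ columns whose registers are in state $|*\rangle$, computing and uncomputing their addresses coherently. Suppose that $x$ has weight at most $(1+\gamma)K$, which has probability $1-o(1)$. In the ideal state, the number of such columns is a sum of independent bits with total mean at most $(1+\gamma/2)B$. It exceeds $B'$ with probability $e^{-\Omega(\gamma^2B)}$. By a hybrid argument, the actual final state is within $2Re^{-\Omega(\gamma^2B)}=o(1)$ of the ideal one. The number of queries is
$$B'R\le(1+\gamma+o(1))T'+O(B/\sqrt p)\le(1+\varepsilon)T^* .$$

The average ideal final state is $\rho_1^{\otimes N}$, where $\rho_1$ is a mixture, with weights $1-p$ and $p$, of two pure states at angle $\omega^*$. The product of its two nonzero eigenvalues is $\sigma^2\sin^2\omega^*$, so they are $\lambda'$ and $1-\lambda'$. Since $\lambda'N\to\infty$, all but $o(1)$ of the trace of $\rho_1^{\otimes N}$ comes from eigenvalues at most $2^{-(1-o(1))Nh(\lambda')}$. By (2), this bound is $o(1/M)$. Proposition 2 completes the case.

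*Case 2: $\lambda N=O(\log(1/p))$.* Now $p\to0$ and $\lambda N=O(\log N)\ll K$. Hence
$$\log M\sim\lambda N\log N,\qquad T^*\sim\lambda N/(2\theta).$$
By Lemma 3, we can fix $k$ and a control of duration $(1+\gamma)k$ whose endpoint has $a_k^2\ge1-\gamma$. Form $g=\lceil(1+20\gamma)\lambda N/k\rceil$ disjoint groups of columns, each consisting of $k$ blocks of size $n=\lfloor N/(gk)\rfloor$. Run Lemma 1 on each group. This takes $(1+O(\gamma))T^*$ queries.

Let $\psi$ be the output of one group on a random string, and let $\rho_1=\mathbb E\,\psi\psi^*$. Since $pn\to\infty$, the hypothesis of Lemma 1 holds for this group with probability $1-o(1)$, for some $\eta\to0$. Thus, up to a fixed sign,
$$\mathbb E\big\|\psi-\Psi_k\otimes|0\rangle\big\|^2\le3\gamma$$
for large $N$.

Let $Q$ project onto the eigenspaces of $\rho_1$ with eigenvalues above $1/(\gamma(n-1)^k)$. Its rank is at most $\gamma(n-1)^k$, so (5) gives $\mathbb E\|Q(\Psi_k\otimes|0\rangle)\|^2\le\gamma$. Therefore
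$$\operatorname{tr}Q\rho_1\le(\sqrt\gamma+\sqrt{3\gamma})^2\le8\gamma .$$
The groups are independent, so the average final state is $\rho_1^{\otimes g}$. By the law of large numbers, all but $o(1)$ of its trace comes from eigenvalues at most
$$\big(\gamma(n-1)^k\big)^{-(1-9\gamma)g}=M^{-(1-9\gamma)(1+20\gamma)+o(1)}\ll1/M .$$
Proposition 2 completes this case as well. ∎

## 6 Concluding Remarks

The two ranges differ in how the algorithm uses the matrix. In Theorem 3 the queries depend only on the parameters, and $S$ enters only in the final measurement. The lower bound shows that choosing the queries according to $S$ cannot improve the leading term. In Theorem 2 the last $o(1/\sqrt p)$ queries do depend on $S$, and they extend the reach of the algorithm from about $N^k$ rows to about $N^k/p$.

Some cases remain open. For polynomial $M$, we have not treated the windows in which $pM$ lies between the orders $N^k$ and $N^k\log N$, or densities $p=\Omega(1/\log N)$. We do not have a closed form for the time at which $P_k$ reaches 1 when $k\ge3$. It would also be interesting to know whether the same constants hold for a random member of the balanced family $B(K)$ of [1], whose rows are not independent. Finally, our bounds count queries only, and we make no claim that the decoding is time-efficient.
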